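# FACETS OF ENERGY-OPTIMAL CONTACT SURFACES OUTSIDE THE CONTACT ZONE

Claude

*Autonomous unpublished manuscript*

Abstract. — *A plane, homogeneous and isotropic elastic body is loaded by nonzero surface tractions, without body forces, and is supported by a rigid frictionless foundation. Its lower boundary is designed to minimize the equilibrium potential energy under constraints on area, height and slope. We show that, where the optimal body is out of contact and the height constraints are inactive, this boundary consists of straight facets of the largest admissible slope, up to a relatively closed null set. If the slope bound lies below a constant depending only on the material, this part of the boundary is locally a polygon.*

Résumé. — *On considère un corps élastique plan, homogène et isotrope, soumis seulement à des forces de surface non nulles. Là où ni le contact ni les contraintes de hauteur ne sont actifs, le bord qui minimise l'énergie est formé, à un fermé négligeable près, de facettes de pente maximale. Il y est localement polygonal si la borne sur la pente est assez petite.*

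## 1. INTRODUCTION

The subject of this paper is the design problem of Haslinger and Neittaanmäki [12]. The lower boundary of a plane elastic body is the graph of a function $\alpha$ with $0\le\alpha\le C_0$ and $|\alpha'|\le C_1$, the area is prescribed, and one minimizes the potential energy of the body in equilibrium over a rigid foundation. In general only a part of the designed surface touches the foundation. We ask what the optimal surface looks like where it does not.

Optimal shapes exist by [11]. In [12] they are approximated by finite elements, and the computed designs have an enlarged contact zone with an evenly distributed pressure. The connection between energy and pressure is studied in [3, 16], and a recent first order sensitivity analysis is [14]. We know of no result on the structure of the detached part. We describe it for every local minimizer, assuming that the body is homogeneous and isotropic and carries nonzero surface tractions but no body force, as in the examples of [12]. No regularity of the shape beyond its admissibility is assumed, and the load may have any size.

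Sections 2 and 3 contain the setting and the optimality conditions of first and second order. In Section 4 we prove, for every $C_1$, that the detached part of $\{0<\alpha<C_0\}$ consists of facets of slope $\pm C_1$ and a relatively closed null set. In Section 5 we prove that these facets are locally finite in number if $C_1\le c_*$, where $c_*>0$ depends only on the material. This constant comes from a compactness argument and is not explicit. Local finiteness for large $C_1$ is left open.

Section 6 gives some consequences. At almost every point where the height and slope constraints are inactive, the optimal body must touch the foundation. The slopes of convergent discrete optimal shapes converge strongly on the faceted part. For suitable data, no optimal shape is of class $C^1$.

The mechanism behind Section 4 is the instability of a stressed free surface found by Asaro and Tiller [1] and Grinfeld [9]; see [7] for second variations in the presence of surface tension. The closest mathematical results are those of Lamboley and Novruzi [17] and Lamboley, Novruzi and Pierre [18]. They use second order conditions to show that certain optimal *convex* sets are polygons, in [18] for energies of the Dirichlet Laplacian. We follow that general strategy. Here, however, the domains may have reentrant corners, the state solves a system without a maximum principle, and the sign of the second variation cannot be drawn from convexity. We obtain it from a boundary Harnack estimate for traction-free fields and from the sign of a Green kernel.

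For the general theory of contact shape optimization the reader may consult [13].

## 2. SETTING OF THE PROBLEM

As in [12], let
$$\Omega(\alpha)=\{x\in\mathbb R^2\mid a<x_1<b,\ \alpha(x_1)<x_2<\gamma\},$$
$$\mathcal U_{ad}=\{\alpha\in C^{0,1}([a,b])\mid 0\le\alpha\le C_0,\ |\alpha'|\le C_1,\ \operatorname{meas}\Omega(\alpha)=C_2\}\neq\emptyset,$$
where $0<C_0<\gamma$ and $C_1>0$. We write $p(s)=(s,\alpha(s))$, $\Gamma=p((a,b))$ and $N=(\alpha',-1)$. Thus $N\,ds$ is the outer unit normal times the arc length on $\Gamma$. A fixed partition of the vertical and upper sides of $(a,b)\times(0,\gamma)$ divides the rest of the boundary into $\Gamma_D$ and $\Gamma_P$. The part $\Gamma_D$ contains a segment above the height $C_0$.

Throughout the paper we assume:

**(H)** *The elasticity tensor $\mathbb C$ is constant, isotropic and positive definite on symmetric matrices. There is no body force. The traction $P$ is square integrable and does not vanish a.e. on $\Gamma_P$ for any $\alpha\in\mathcal U_{ad}$.*

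Put
$$\tau(v)=\mathbb C\nabla v,\qquad W(F)=\tfrac12\,\mathbb CF:F,\qquad \langle v,w\rangle=\int_{\Omega(\alpha)}\tau(v):\nabla w\,dx,$$
$$K(\alpha)=\{v\in H^1(\Omega(\alpha))^2\mid v=0\text{ on }\Gamma_D,\ \alpha+v_2\circ p\ge0\}.$$
The state $u=u(\alpha)$ is the minimizer in
$$E(\alpha)=\min_{v\in K(\alpha)}\Big\{\tfrac12\langle v,v\rangle-\int_{\Gamma_P}P\cdot v\Big\}.$$
By (H), $\tau(u)$ is analytic in $\Omega=\Omega(\alpha)$ and is not identically zero. The design problem is
$$(\mathbf P)\qquad\text{minimize }E(\alpha)\text{ over }\alpha\in\mathcal U_{ad}.$$
We call $\alpha$ a *local solution* if it minimizes $E$ in a neighbourhood of $\alpha$ in $\mathcal U_{ad}$ for the uniform norm.

We shall use the cells
$$\Omega_r(s)=\{x\mid |x_1-s|<r,\ 0\le x_2-\alpha(x_1)<r\}.$$
The scaled Korn and Poincaré inequalities hold on them uniformly, for a given bound on the slope [20]. We also record the product rule
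$$(2.1)\qquad \langle\psi f,\zeta f\rangle=\langle f,\psi\zeta f\rangle+\int_\Omega\mathbb C(f\otimes\nabla\psi):(f\otimes\nabla\zeta)\,dx .$$

LEMMA 2.1 : *The trace $u\circ p$ is Hölder continuous on compact subintervals of $(a,b)$. The estimate is uniform in $\alpha\in\mathcal U_{ad}$ as long as $\|u\|_{H^1}$ is bounded.*

*Proof:* We use hole filling [21]. Let $z=u+x_2e_2$ and $A=\Omega_{2r}(s)\setminus\Omega_r(s)$. Let $c$ be the mean of $z$ over $A\cap\Gamma$, so that $c_2\ge0$. Let $\eta$ be a cut-off function for $\Omega_r(s)$ in $\Omega_{2r}(s)$. Then $u-\eta^2(z-c)\in K(\alpha)$, and hence $\langle u,\eta^2(z-c)\rangle\le0$. From (2.1) and the inequalities of Korn and Poincaré we get
$$\int_{\Omega_r(s)}|\nabla z|^2\le C\int_A|\nabla z|^2+Cr^2 .$$
Filling the hole and iterating gives $\int_{\Omega_r(s)}|\nabla z|^2\le Cr^{2\sigma}$ for some $\sigma\in(0,1)$. Interior estimates then yield $|\nabla u|\le C(x_2-\alpha(x_1))^{\sigma-1}$, which implies the assertion. ■

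The following sets are therefore open:
$$D=\{s\in(a,b)\mid \alpha(s)+u_2(p(s))>0\},\qquad D_0=\{s\in D\mid 0<\alpha(s)<C_0\}.$$
A *facet* is a maximal open interval in $D_0$ on which $\alpha'\equiv C_1$ or $\alpha'\equiv-C_1$.

An $H^1$ field $v$ is called *free* in a relatively open set $O\subset\Omega\cup\Gamma$ if $\langle v,w\rangle=0$ for all $w\in H^1$ with compact support in $O$. The state is free in $\Omega\cup p(D)$.

Fix $\gamma'\in(C_0,\gamma)$. For an open interval $I\Subset D$ we set
$$U(I)=\{x\mid x_1\in I,\ \alpha(x_1)\le x_2<\gamma'\},\qquad \mathcal V(I)=\{v\in H^1(\Omega)^2\mid v=0\text{ outside }U(I)\}.$$
The form $\langle\cdot,\cdot\rangle$ makes $\mathcal V(I)$ a Hilbert space.

The next result is due to Dahlberg, Kenig and Verchota [5]. For a version covering the plane see [8, Theorems 1.1, 3.1 and 3.2].

THEOREM 2.1 : *Let $R$ be a bounded Lipschitz domain. Let $v\in H^1(R)^2$ be a weak solution of $\operatorname{div}\tau(v)=0$ with traction in $L^2(\partial R)^2$. Then the nontangential maximal function of $\nabla v$ belongs to $L^2(\partial R)$. Moreover, $\nabla v$ has nontangential limits a.e., and the traction is attained in this sense.*

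For a Lipschitz field $V$ define
$$B_V(v,w)=\int_\Omega\big[\tau(v):\nabla w\,\operatorname{div}V-\tau(v):(\nabla w\nabla V)-\tau(w):(\nabla v\nabla V)\big]dx .$$

LEMMA 2.2 : *Let $v,w$ be free in $O$. Then $\nabla v$ has boundary values in $L^2_{loc}(O\cap\Gamma)$. For a.e. $s$ with $p(s)\in O$ we have $\tau(v)N=0$ at $p(s)$ and*
$$(2.2)\qquad \lim_{r\to0}r^{-2}\int_{\Omega_r(s)}|\nabla v-\nabla v(p(s))|^2dx=0 .$$
*If $V$ has compact support in $O$, then*
$$(2.3)\qquad B_V(v,w)=\int(\tau(v):\nabla w)\,V\cdot N\,ds,$$
*the integrand being evaluated at $p(s)$.*

*Proof:* By Fubini's theorem, each point of $O\cap\Gamma$ lies in a small cell $R\Subset O$ on whose vertical sides $\nabla v$ is square integrable. Green's formula holds in $R$, with zero traction on $\Gamma$, for test fields vanishing near the two lower corners. Such fields are dense in $H^1(R)^2$, so Theorem 2.1 applies.

It follows that $\omega_k(s)=\sup_{0<t<1/k}|\nabla v(p(s)+te_2)-\nabla v(p(s))|^2$ is locally integrable for large $k$ and tends to zero a.e. This gives (2.2) at almost every common Lebesgue point of the $\omega_k$ and, in the $L^2$ sense, of $\nabla v\circ p$.

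The integrand of $B_V$ is the divergence of
$$(\tau(v):\nabla w)V-\tau(v)(\nabla w\,V)-\tau(w)(\nabla v\,V).$$
Integrate above $\Gamma+te_2$ and let $t\to0^+$. Dominated convergence gives (2.3). ■

In particular, the boundary energy density $q(s)=W(\nabla u(p(s)))\ge0$ belongs to $L^1_{loc}(D)$.

## 3. OPTIMALITY CONDITIONS

From now on $\alpha$ is a local solution of $(\mathbf P)$, and $J$ is a component of $D_0$. A nonzero stress field may vanish along an arc, as it does on the neutral line in pure bending. We treat this case first.

LEMMA 3.1 : *An open interval of $J$ on which $q=0$ a.e. is contained in a facet.*

*Proof:* Take a small cell $R$ over the interval, as in the proof of Lemma 2.2, with lower side $\Gamma_0$. The function $h=\operatorname{tr}\tau(u)$ is harmonic and has a square integrable nontangential maximal function. By [4] it is the Poisson integral of its boundary values, which vanish on $\Gamma_0$. Hence $h$, extended by zero below $\Gamma_0$, is locally Hölder continuous across $\Gamma_0$.

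The extension of $\tau(u)$ by zero is divergence free. So it has locally an Airy function, whose Laplacian is $h$. By Schauder's estimates $\tau(u)$ is continuous and vanishes on $\Gamma_0$. Moreover $h\not\equiv0$, for otherwise the Airy function would be analytic across $\Gamma_0$ and $\tau(u)$ would vanish identically.

Write $z=x_1+ix_2$. The Kolosov–Muskhelishvili formulae [19] read
$$h=4\operatorname{Re}\Phi,\qquad \tau_{22}-\tau_{11}+2i\tau_{12}=2(\bar z\Phi'+\Psi),$$
with $\Phi,\Psi$ holomorphic. Let $f$ map the upper half-plane conformally onto the interior of $R$, with an interval $\Sigma$ corresponding to $\Gamma_0$. By reflection, $g=\Phi\circ f$ extends holomorphically across $\Sigma$, and $g'\not\equiv0$. Since $\partial R$ is rectifiable, $f'$ is bounded in $L^1_{loc}$ on horizontal lines. Therefore
$$(\Psi\circ f)f'+\bar f g'=f'\cdot(\bar z\Phi'+\Psi)\circ f\to0\quad\text{in }L^1_{loc}(\Sigma)\text{ as }\operatorname{Im}\zeta\to0^+ .$$
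By Morera's theorem, $(\Psi\circ f)f'$ and $-\overline{f(\bar\zeta)}\,g'(\zeta)$ continue each other across $\Sigma$. Thus $f$ extends meromorphically and, being bounded, holomorphically. A zero of $f'$ on $\Sigma$ would produce an interior angle of at least $2\pi$, which is impossible. Hence $\alpha$ is analytic, and $\Phi$, $\Psi$ and $u$ extend analytically across $\Gamma_0$.

Suppose that $|\alpha'|<C_1$ on a subinterval. Shrinking it, we may assume that $\nabla h\ne0$ on the corresponding arc. Then $W(\nabla u(p(s)+te_2))=\omega(s)t^2+O(t^3)$ with $\omega>0$. Choose a smooth $\varphi$ supported in this subinterval, with $\int\varphi=0$ and $\int\omega\varphi^3>0$. For small $t>0$ we have $\alpha+t\varphi\in\mathcal U_{ad}$, and the extended field $u$ belongs to $K(\alpha+t\varphi)$. Consequently
$$E(\alpha+t\varphi)\le E(\alpha)-\tfrac13t^3\int\omega\varphi^3ds+O(t^4)<E(\alpha),$$
a contradiction. So the continuous function $\alpha'$ has modulus $C_1$ throughout. ■

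Vertical variations will not suffice, because we must also move corners. For $\xi,\beta\in L^\infty$ with compact support in $J$, define $X$ by
$$X'=\xi\,(1,\alpha')+\beta e_2,\qquad X(a)=0 .$$
For small $t$ the curve $p+tX$ is a graph with slope $\alpha'+t\beta/(1+t\xi)$. We call $X$ *feasible* if $|\alpha'+t\beta|\le C_1$ a.e. for small $t\ge0$, and *reversible* if both $X$ and $-X$ are feasible. The feasible fields form a convex cone, and the reversible ones form a linear space.

The three *moments* of $X$ are the two components of $\int X'ds$ and the number $\int X'\cdot(\alpha,-s)\,ds$. If the first two vanish, then $X$ has compact support in $J$ and we call it *closed*. In that case the third moment equals $-\mathcal A(X)$, where $\mathcal A(X)=\int X\cdot N\,ds$ is the first variation of the area.

THEOREM 3.1 : *Either $J$ consists of at most three facets and the points separating them, or the following assertions hold.*

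(i) *The three moments are linearly independent on the reversible fields.*

(ii) *There are $\lambda>0$ and a relatively closed set $Z\subset J$, containing all points of $J$ which lie in no facet, such that*
$$(3.1)\qquad \int_s^yq=\lambda(y-s)\qquad\forall s,y\in Z .$$

(iii) *Let $X$ be feasible, with zero moments and with $\beta=0$ outside $Z$. Let $I\Subset D$ and $V,w\in\mathcal V(I)$, where $V$ is Lipschitz and $V\circ p=X$. Put $Y=\nabla w-\nabla u\nabla V$. Then*
$$(3.2)\qquad Q(V,w)\equiv\int_\Omega\big[W(Y)+\tau(u):(Y\operatorname{div}V-Y\nabla V)+(W(\nabla u)-\lambda)\det\nabla V\big]dx\ge0 .$$

*Proof:* We begin with an observation. Let $G:J\to\mathbb R^2$ be continuous and satisfy
$$(3.3)\qquad \int G\cdot X'ds=0\quad\text{for all reversible }X .$$
Then $G_1+\alpha'G_2=0$ a.e., and $G_2=0$ a.e. on $\{|\alpha'|<C_1\}$. On the open set $\{G_2\ne0\}$, the slope $\alpha'=-G_1/G_2$ is thus continuous and of modulus $C_1$. Every component of this set lies in a facet.

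If (i) fails, then (3.3) holds for $G=(k_1+k_0\alpha,\ k_2-k_0s)$ with $(k_0,k_1,k_2)\ne0$. The relation $G_1+\alpha'G_2=0$ excludes $G_2\equiv0$. So $G_2$ has at most one zero, and the first alternative holds.

Assume (i). Fix a closed reversible $X_0$ with $\mathcal A(X_0)=1$, and a Lipschitz extension $V_0\in\mathcal V(I')$ of it, where $I'\Subset D$. Let $X$ be feasible with zero moments, and let $V,w$ be as in (iii), with $w$ bounded. The implicit function theorem gives $\vartheta(t)=O(t^2)$ such that $\Phi_t=\mathrm{id}+tV+\vartheta(t)V_0$ preserves the area of $\Omega$.

For small $t\ge0$ we have $\Phi_t(\Omega)=\Omega(\alpha_t)$ with $\alpha_t\in\mathcal U_{ad}$, and $\alpha_t\to\alpha$ uniformly. The gap is bounded away from zero on compact subsets of $D$, so $(u+tw)\circ\Phi_t^{-1}\in K(\alpha_t)$. The work of $P$ is unchanged. Hence, for any constant $\lambda$,
$$j(t)\equiv\int_\Omega\Big[W\big((\nabla u+t\nabla w)(\nabla\Phi_t)^{-1}\big)-\lambda\Big]\det\nabla\Phi_t\,dx\ge j(0).$$
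Put $L(X)=\int q\,X\cdot N\,ds$ and choose $\lambda=L(X_0)$. We expand $j$, using (2.3) and $\langle u,w\rangle=0$. The coefficient of $\vartheta$ is $L(X_0)-\lambda\mathcal A(X_0)=0$, so
$$(3.4)\qquad 0\le j(t)-j(0)=tL(X)+t^2Q(V,w)+O(t^3).$$

Thus $L$ vanishes on reversible fields with zero moments, and $L=\lambda\mathcal A$ on closed reversible fields. Let $G$ be a primitive of $(q-\lambda)N$. On reversible fields, $\int G\cdot X'$ vanishes whenever $\int X'=0$. After adding a constant vector to $G$, we therefore have (3.3).

Set $Z=\{G_2=0\}$. Since $G_2'=\lambda-q$, (3.1) holds. If $\lambda\le0$, then $G_2$ is monotone. In that case $Z$ is empty, a point, or an interval on which $q=0$ a.e., and Lemma 3.1 gives the first alternative. Otherwise (ii) holds.

Finally, for $X$ as in (iii) we have $L(X)=-\int G\cdot X'=-\int G_2\beta=0$. So (3.4) gives (3.2) for bounded $w$, and by density for all $w\in\mathcal V(I)$. ■

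## 4. SATURATION OF THE SLOPE CONSTRAINT

A small step inserted within $Z$ costs nothing to first order. We show that, at a density point of $Z$, it gains a logarithmically large amount to second order.

THEOREM 4.1 : *Let* (H) *hold, let $C_1>0$ be arbitrary, and let $\alpha$ be a local solution of $(\mathbf P)$. Then the points of $D_0$ which lie in no facet form a relatively closed set of measure zero.*

*Proof:* It suffices to consider a component $J$ satisfying (i)–(iii) and to show that $Z$ is a null set. Suppose it is not. Then for some $\varsigma\in\{1,-1\}$ the set $Z'=\{s\in Z\mid\varsigma\alpha'(s)\le0\}$ has positive measure. By (3.1), $q=\lambda$ a.e. in $Z$.

Choose a density point $s_0$ of $Z'$ at which $q(s_0)=\lambda$ and at which the pointwise conclusions of Lemma 2.2 hold for $u$. Put $F_0=\nabla u(p(s_0))$. Then
$$W(F_0)=\lambda,\qquad \mathbb CF_0=\sigma_0\,T\otimes T,\qquad\sigma_0\ne0,$$
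where $T$ is the unit tangent at $p(s_0)$ with $T_1>0$.

Let $\beta_r$ be the multiple of the characteristic function of $Z'\cap(s_0-r,s_0+r)$ with integral $\varsigma$. For small $r$ we have $|\beta_r|\le C/r$. The field given by $(\xi,\beta)=(0,\beta_r)$ is feasible and has bounded moments. By (i) we can cancel these moments by adding a reversible field from a fixed three-dimensional space, with bounded coefficients. The $\beta$-part of a reversible field vanishes a.e. outside $Z$. So the sum $X_r$ meets the requirements of (iii). Its support lies in a fixed compact subset of $J$, and $X_r'=\beta_re_2+O(1)$.

Put $d=x_2-\alpha(x_1)$ and
$$V_r(x)=\frac{\eta(x)}{2d}\int_{x_1-d}^{x_1+d}X_r(s)\,ds .$$
Here $\eta$ is a fixed cut-off function, supported in some $U(I)$ with $I\Subset J$ and equal to one on the arc over the supports of all $X_r$. Then $V_r\circ p=X_r$. The gradient of the average is bounded by a multiple of the average of $|X_r'|$. Hence
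$$|\nabla V_r|\le C/\varrho,\qquad\text{where }\varrho(x)=\max(r,|x-p(s_0)|).$$

Let $\ell=\max(0,\log(r_0/\varrho))$, with $r_0$ small and fixed. For a fixed $t\in\mathbb R$ take $w=F_0V_r+t\ell\,T$. Then
$$Y=t\,T\otimes\nabla\ell+(F_0-\nabla u)\nabla V_r .$$
Summing (2.2) over dyadic scales, we obtain
$$\int_\Omega\big(|\nabla u-F_0|+|\nabla u-F_0|^2\big)\varrho^{-2}dx=o(\log(1/r)).$$
Up to an error of this size, $\nabla u$ may be replaced by $F_0$ in (3.2). With $T^\perp=(-T_2,T_1)$ this gives
$$Q(V_r,w)=t^2\int_\Omega W(T\otimes\nabla\ell)+t\sigma_0\int_\Omega\det\big(\nabla\ell,\nabla(V_r\cdot T^\perp)\big)+o(\log(1/r)).$$
The first integral is at most $C\log(1/r)$. By Stokes' theorem the second equals
$$\int\ell(p(s))\,X_r'(s)\cdot T^\perp ds=\varsigma T_1\log(1/r)+O(1).$$
Choose $t$ with $Ct^2+t\sigma_0\varsigma T_1<0$. Then $Q(V_r,w)<0$ for small $r$, contrary to (3.2). ■

## 5. FINITENESS OF THE NUMBER OF FACETS

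Theorem 4.1 still allows the facets to accumulate. We exclude this for small $C_1$ by sliding a piece of the boundary along the two facets that enclose it. Four lemmas prepare the proof. The iteration in Lemmas 5.1 and 5.3 follows the compactness method of [2] and the comparison with a reference solution used in [6]. The idea of deducing the sign of a kernel from a half-space limit is taken from [10], where the biharmonic Green function of smooth domains is treated.

For $v\in H^1(\Omega_r(s))^2$, let $m_r(v)$ be the mean of $\tau_{11}(v)$ over $\Omega_r(s)$. Let $d_r(v)$ and $\|v\|_r$ be the root mean squares there of $\tau(v)-m_r(v)e_1\otimes e_1$ and of $\tau(v)$, respectively. We add the argument $s$ when necessary. For $0<\theta<1$,
$$(5.1)\qquad \|v\|_r^2=m_r(v)^2+d_r(v)^2,\qquad |m_{\theta r}(v)-m_r(v)|\le\theta^{-1}d_r(v).$$

Suppose for a moment that the boundary is horizontal and that $v$ is free in $\Omega_1(s)$. Then $v$ is smooth up to the boundary, and $\tau(v)=\sigma e_1\otimes e_1$ at $p(s)$ for some number $\sigma$. The linear field with stress $m_1(v)e_1\otimes e_1$ is also free. Subtracting it and applying the usual boundary estimates, we find
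$$(5.2)\qquad |m_r(v)-\sigma|+d_r(v)\le c_1r\,d_1(v)\quad(r\le\tfrac12),\qquad|\sigma|\le c_1\|v\|_1,$$
where $c_1$ depends only on $\mathbb C$. We fix $\theta\le1/4$ with $c_1\theta\le1/8$.

LEMMA 5.1 : *For every $\delta>0$ there is $\epsilon(\delta)>0$, depending otherwise only on $\mathbb C$, with the following property. If $C_1\le\epsilon(\delta)$ and $v$ is free in $\Omega_r(s)$, then*
$$(5.3)\qquad d_{\theta r}(v)\le\tfrac14d_r(v)+\tfrac\delta4|m_r(v)| .$$

*Proof:* Otherwise, after scaling, there are counterexamples $v_k$ with $r=1$ and $\|v_k\|_1=1$, over graphs $\alpha_k$ whose Lipschitz constants tend to zero. Flatten the cells by $x\mapsto(x_1,x_2-\alpha_k(x_1))$. The gradients of these maps tend uniformly to the identity.

After subtracting rigid motions and passing to a subsequence, $v_k$ converges weakly in $H^1$ to a field $v$ which is free in the flat cell. Testing the equations with $\eta^2(v_k-v)$, where $\eta$ is a cut-off function, shows that the stresses converge strongly on smaller cells. We may assume that $d_1(v_k)\to d\ge d_1(v)$ and $m_1(v_k)\to m$. By (5.2),
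$$d/4+\delta|m|/4\le d_\theta(v)\le d/8 .$$
This contradicts $d^2+m^2=1$. ■

A linear functional $l$ on $H^1(\Omega_r(s))^2$ is called a *gauge* on $\Omega_r(s)$ if
$$(5.4)\qquad |l(v)-m_r(v)|\le\tfrac4\theta\big(d_r(v)+\delta|m_r(v)|\big)\qquad\forall v .$$
Its *representative* is the field $g\in\mathcal V(I)$ with $\langle g,v\rangle=l(v)$ for all $v\in\mathcal V(I)$. This field is free in $U(I)\setminus\overline{\Omega_r(s)}$.

LEMMA 5.2 : *There are positive constants $\mu\le1/8$, $\delta\le\theta/4$, $\epsilon'$, $\Lambda$ and $c_2$, depending only on $\mathbb C$, with the following property. Suppose that*
$$C_1\le\epsilon',\qquad \theta\mu|s-y|\le r\le\mu|s-y|,\qquad\Omega_{\Lambda|s-y|}(s)\subset U(I).$$
*Then the representatives of any gauges on $\Omega_r(s)$ and $\Omega_r(y)$ satisfy $\langle g_s,g_y\rangle\le-c_2|s-y|^{-2}$.*

*Proof:* By scaling and reflection we may take $s=0$ and $y=1$.

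First consider the half-plane. Replace $\mathcal V(I)$ by the space of fields of finite energy modulo rigid motions, in which smooth fields with bounded support are dense. Let $v$ be free in $\Omega_{1/4}(i)$, where $i=0$ or $1$. By (5.2) and (5.4),
$$(5.5)\qquad |l_i(v)-\tau_{11}(v)(i,0)|\le C(\mu+\delta)\|v\|_{1/4},\qquad|l_i(v)|\le C\|v\|_{1/4},$$
with $C$ independent of $\mu$ and $\delta$.

Let $S\in L^2$ be supported in $\Omega_{1/4}(1)$, and let $z$ represent the functional $v\mapsto\int S:\tau(v)$. Then $z$ is free in $\Omega_{1/4}(0)$, so
$$\Big|\int S:\tau(g_0)\Big|=|l_0(z)|\le C\|S\|_{L^2}.$$
Hence $\tau(g_0)$ is bounded in $L^2(\Omega_{1/4}(1))$, and (5.5) gives
$$\langle g_0,g_1\rangle=l_1(g_0)=\tau_{11}(g_0)(1,0)+O(\mu+\delta).$$

On a traction-free horizontal boundary we have $\tau_{11}(v)=M\partial_1v_1$, where $M>0$ is the plane Young modulus. Let $\varphi\ge0$ be smooth, supported near $1$, with $\int\varphi=1$. Let $z_\varphi$ be the field produced by the tangential surface load $-M\varphi'$. Then
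$$\int\varphi(t)\,\tau_{11}(g_0)(t,0)\,dt=\langle z_\varphi,g_0\rangle=l_0(z_\varphi).$$
By Flamant's solution [15, Chapter 2], $\tau(z_\varphi)$ is bounded in $\Omega_{1/4}(0)$ independently of $\varphi$, and
$$\tau_{11}(z_\varphi)(0,0)=-\frac{2M}\pi\int\frac{\varphi(t)}{t^2}\,dt .$$
Apply (5.5) and let $\varphi$ concentrate at $1$. We obtain $\langle g_0,g_1\rangle=-2M/\pi+O(\mu+\delta)$. Fix $\mu$ and $\delta$ so small that this is at most $-M/\pi$, and set $c_2=M/(2\pi)$.

If no suitable $\epsilon'$ and $\Lambda$ existed, there would be a sequence of counterexamples with $C_1\to0$ and $\Lambda\to\infty$. Flatten them as in Lemma 5.1. The gauges have the form $\int S:\tau(v)$, with $S$ supported in the cells and bounded in $L^2$. Along a subsequence the radii converge in $[\theta\mu,\mu]$ and these tensors converge weakly. Testing (5.4) with fixed smooth fields shows that the limits define gauges in the half-plane.

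The representatives have bounded energy. Modulo rigid motions they converge, weakly in $H^1$ on bounded sets, to the representatives of the limit gauges. The stresses of the fields $g_0$ converge strongly on $\Omega_{1/4}(1)$, near which these fields are free. Hence $\langle g_0,g_1\rangle=l_1(g_0)$ converges to a number not exceeding $-M/\pi$, a contradiction. ■

With this $\delta$ we define $c_*=\min(\epsilon(\delta),\epsilon')$.

LEMMA 5.3 : *Let $C_1\le c_*$ and $s_0\in I\Subset D$. Suppose that $\|u\|_r$, taken at $s_0$, does not tend to zero as $r\to0$. Then $s_0$ has a neighbourhood $I_0\subset I$ with the following properties.*

(a) *For $s\in I_0$ there is a linear functional $\kappa_s$ on the fields which are free near $p(s)$. Where $v$ is free, the function $s\mapsto\kappa_s(v)$ is measurable and locally bounded, and $\tau(v)=\kappa_s(v)\tau(u)$ at $p(s)$ for a.e. $s$.*

(b) *For $s\in I_0$ and arbitrarily small $r$ there is $g_{s,r}\in\mathcal V(I)$, free in $U(I)\setminus\overline{\Omega_r(s)}$, such that $\langle g_{s,r},v\rangle=\kappa_s(v)$ whenever $v\in\mathcal V(I)$ is free in $\Omega_r(s)$.*

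(c) *For $y\in I_0$ with $|y-s|>r$, the number $k(s,y)=\kappa_y(g_{s,r})$ does not depend on $r$. There is $c>0$, independent of $s$ and $y$, such that*
$$(5.6)\qquad k(s,y)\le-c\,|s-y|^{-3/2}.$$

*Proof:* Put $r_j=\theta^jR$ with $R$ small, and write $m_j,d_j$ for $m_{r_j},d_{r_j}$. Suppose that $d_j(u)\ge\delta|m_j(u)|$ at $s_0$ for all $j$. Then (5.3) gives $d_{j+1}(u)\le d_j(u)/2$, so $\|u\|_r\to0$, contrary to the hypothesis.

After renaming $R$, we therefore have $d_0(u)<\delta|m_0(u)|$ at $s_0$. By continuity this holds for all $s$ in a neighbourhood $I_0$, on which $m_0(u)$ has one sign and stays away from zero. Since $\delta\le\theta/4$, induction with (5.1) and (5.3) gives
$$(5.7)\qquad d_j(u)\le\delta|m_j(u)|,\qquad \tfrac34\le\frac{m_{j+1}(u)}{m_j(u)}\le\tfrac54\qquad(s\in I_0,\ j\ge0).$$
As $5/4\le\theta^{-1/4}$, we also have $|m_j(u)|\le Cr_j^{-1/4}$.

Let $v$ be free in $\Omega_{r_i}(s)$. For $j\ge i$ set
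$$t_j=m_j(v)/m_j(u),\qquad v_j=v-t_ju,\qquad n_j=d_j(v_j).$$
Since $m_j(v_j)=0$, (5.1) and (5.3) give $|m_{j+1}(v_j)|\le n_j/\theta$ and $d_{j+1}(v_j)\le n_j/4$. Hence
$$|t_{j+1}-t_j|\le\frac{n_j}{\theta|m_{j+1}(u)|},\qquad n_{j+1}\le\frac{n_j}4+\frac{\delta n_j}\theta\le\frac{n_j}2 .$$
By (5.7), the $t_j$ converge geometrically. We call the limit $\kappa_s(v)$. Summing the series, we get
$$(5.8)\qquad |m_j(u)\kappa_s(v)-m_j(v)|\le\tfrac4\theta n_j\le\tfrac4\theta\big(d_j(v)+\delta|m_j(v)|\big).$$
Thus $\kappa_s(v)$ is locally bounded in $s$, and it is measurable as a limit of continuous functions. Moreover $\|v-\kappa_s(v)u\|_{r_j}\le Cn_j\to0$. Together with (2.2), this proves (a).

The last expression in (5.8) is a seminorm of $v$. By the Hahn–Banach theorem, $m_j(u)\kappa_s$ extends from the free fields to a gauge on $\Omega_{r_j}(s)$. Its representative, divided by $m_j(u)$, is the field $g_{s,r_j}$ required in (b).

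If $r,r'$ are among the $r_j$ and $r+r'<|s-y|$, then
$$\kappa_y(g_{s,r})=\langle g_{s,r},g_{y,r'}\rangle=\kappa_s(g_{y,r'}).$$
So this number depends on neither radius. Shrink $I_0$ so that Lemma 5.2 applies to all distinct $s,y\in I_0$, with a suitable $r=r'=r_j$. We obtain
$$m_j(u;s)\,m_j(u;y)\,k(s,y)\le-c_2|s-y|^{-2}.$$
The product of the two means is positive and at most $C|s-y|^{-1/2}$. This gives (5.6). ■

Let $e$ be one of the vectors $e^\pm=(\mp1,-C_1)$. The vector $e^\pm$ is parallel to the facets of slope $\pm C_1$, and $e^\pm\cdot N=C_1\mp\alpha'\ge0$. For smooth functions $\psi,\chi$ with compact support in $U(I)$, define $w_\psi\in\mathcal V(I)$ and a symmetric bilinear form $H$ by
$$\langle w_\psi,v\rangle=-B_{\psi e}(u,v)\qquad\forall v\in\mathcal V(I),$$
$$H(\psi,\chi)=\int_\Omega\mathbb C(\partial_eu\otimes\nabla\psi):(\partial_eu\otimes\nabla\chi)\,dx-\langle w_\psi,w_\chi\rangle .$$
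The field $w_\psi$ is free in $U(I)\setminus\operatorname{supp}\nabla\psi$. Since $\nabla(\psi e)$ has rank at most one, the form in (3.2) reduces to
$$Q(\psi e,w)=\tfrac12\langle w,w\rangle+B_{\psi e}(u,w)+\int_\Omega W(\partial_eu\otimes\nabla\psi)\,dx .$$
Consequently
$$(5.9)\qquad H(\psi,\psi)=2Q(\psi e,w_\psi).$$

LEMMA 5.4 : *If the support of $\zeta$ meets $\Gamma$ only over facets parallel to $e$, then $H(\psi,\zeta)=0$ for all $\psi$.*

*Proof:* The state is smooth up to such facets, and $f=\partial_eu$ is free near $\operatorname{supp}\zeta$. Let $\chi$ and $v$ be smooth, with one of them supported in $\operatorname{supp}\zeta$. Since $e$ is tangential there,
$$\int_\Omega\partial_e\big(\chi\,\tau(u):\nabla v\big)dx=0,\qquad\langle u,\chi\,\partial_ev\rangle=0 .$$
Subtracting these identities gives $B_{\chi e}(u,v)=-\langle\chi f,v\rangle$.

Taking $\chi=\zeta$, we get $w_\zeta=\zeta f$. Taking $\chi=\psi$ and $v=\zeta f$, we get $\langle w_\psi,w_\zeta\rangle=\langle\psi f,\zeta f\rangle$. The assertion now follows from (2.1), because $\langle f,\psi\zeta f\rangle=0$. ■

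We can now prove the finiteness theorem.

THEOREM 5.1 : *Let* (H) *hold and let $C_1\le c_*$, where $c_*>0$ depends only on $\mathbb C$. Let $\alpha$ be a local solution of $(\mathbf P)$ and let $J$ be a component of $D_0$. Then the points of $J$ which lie in no facet have no accumulation point in $D$. In particular, the graph of $\alpha$ over each compact subinterval of $D_0$ is a polygonal line with finitely many sides, all of slope $\pm C_1$. If $\bar J\subset D$, the same holds over $\bar J$.*

*Proof:* Suppose that $s_0\in D$ is such an accumulation point, and take $I$ with $s_0\in I\Subset D$. Then (i)–(iii) of Theorem 3.1 hold. Every neighbourhood of $s_0$ contains infinitely many facets of $J$ of each slope. Indeed, if one slope occurred only finitely often, Theorem 4.1 would force $\alpha$ to be affine, with the other slope, on the remaining intervals.

By (3.1) there are points $s_n\to s_0$, $s_n\ne s_0$, with
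$$(5.10)\qquad \int_{s_0}^{s_n}q=\lambda(s_n-s_0).$$
Apply (2.3) with $v=w$ equal to $u$ minus a rigid motion, and with $V=-\eta e_2$ for a cut-off function $\eta$. Korn's inequality gives
$$\int_{|s-s_0|<r/2}q\,ds\le Cr\|u\|_r^2 .$$
Since $\lambda>0$, $\|u\|_r$ does not tend to zero, and Lemma 5.3 applies.

Put $d\nu^\pm=q\,e^\pm\cdot N\,ds$. These measures are nonnegative, and their sum is $2C_1q\,ds$. By (5.10), the integral of $q(y)|y-s_0|^{-3/2}$ between $s_0$ and $s_n$ is at least $\lambda|s_n-s_0|^{-1/2}$. We may therefore choose the sign so that $\nu=\nu^\pm$ satisfies
$$(5.11)\qquad \int|y-s_0|^{-3/2}d\nu(y)=\infty\quad\text{over every neighbourhood of }s_0 .$$
Let $e$ be the corresponding vector. All cut-off functions below are supported over $I_0$, and in boundary integrals they are evaluated on $\Gamma$.

If $v\in\mathcal V(I)$ is free near $\operatorname{supp}\psi$, then (2.3) and Lemma 5.3(a) give
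$$(5.12)\qquad \langle w_\psi,v\rangle=-2\int\psi\,\kappa_y(v)\,d\nu(y).$$
Taking $v=g_{s,r}$ with $r$ small, we deduce that
$$(5.13)\qquad \kappa_s(w_\psi)=2\int\psi\,|k(s,y)|\,d\nu(y)\qquad\text{if }s\in I_0,\ p(s)\notin\operatorname{supp}\psi .$$

By a *block* we mean a smooth function $\psi=\psi_0(x_1)\eta(x_2)$, with values in $[0,1]$, of the following kind. The factor $\psi_0$ rises from $0$ to $1$ inside one facet of $J$ parallel to $e$, falls back to $0$ inside another, and is locally constant elsewhere. The factor $\eta$ equals one near $\alpha(\operatorname{supp}\psi_0)$.

The trace of $\psi e$ is then a closed reversible field with $\beta=0$. Between the two facets there is a facet of the opposite slope, with end points in $Z$. Hence $\mathcal A(\psi e)>0$ and, by (3.1), $\int\psi\,d\nu>0$. Every neighbourhood of $p(s_0)$ contains the supports of two disjointly supported blocks.

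We claim that $H(\psi,\psi)<0$ for every block supported close enough to $p(s_0)$. Fix a cut-off function $0\le\chi\le1$ equal to one near $p(s_0)$. Let $\tilde\psi\le\chi$ be a slightly larger block for the same two facets, equal to one near $\operatorname{supp}\psi$. Lemma 5.4 applies to $\tilde\psi-\psi$. Together with (5.12), it gives
$$H(\psi,\psi)=H(\psi,\tilde\psi)=-\langle w_\psi,w_{\tilde\psi}\rangle=2\int\psi\,\kappa_s(w_{\tilde\psi})\,d\nu(s).$$
For $p(s)\in\operatorname{supp}\psi$, formula (5.13) applied to $\chi-\tilde\psi$ yields
$$\kappa_s(w_{\tilde\psi})=\kappa_s(w_\chi)-2\int(\chi-\tilde\psi)\,|k(s,y)|\,d\nu(y).$$
The first term is bounded near $s_0$, because $w_\chi$ is a fixed field which is free there. By (5.6), (5.11) and Fatou's lemma, the integral tends to $+\infty$, uniformly in such $s$, as $\operatorname{supp}\tilde\psi$ shrinks to $p(s_0)$. This proves the claim.

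Take two such blocks $\psi_1,\psi_2$ with disjoint supports. By (5.12) and (5.13),
$$H(\psi_1,\psi_2)=4\iint\psi_1(p(s))\,\psi_2(p(y))\,|k(s,y)|\,d\nu(y)\,d\nu(s)\ge0 .$$
Put $\psi=\psi_1/\mathcal A(\psi_1e)-\psi_2/\mathcal A(\psi_2e)$. Then $H(\psi,\psi)<0$, while the trace of $\psi e$ is reversible, has $\beta=0$ and has zero moments. In view of (5.9), this contradicts (3.2). ■

Theorem 5.1 makes no assertion at the edge of the contact zone, and it does not bound the number of components of $D_0$.

## 6. CONSEQUENCES AND AN EXAMPLE

In this section (H) is assumed, and $C_1$ is arbitrary unless stated otherwise.

COROLLARY 6.1 : *A local solution satisfies $\alpha'\in\{-C_1,0,C_1\}$ a.e. in $D$. It is in contact at almost every point where $0<\alpha<C_0$ and $|\alpha'|<C_1$. If some solution of $(\mathbf P)$ has $D_0\neq\emptyset$, then every increase of $C_1$ strictly lowers the optimal value.*

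*Proof:* The first two assertions follow from Theorem 4.1, since $\alpha'=0$ a.e. on $\{\alpha=0\}\cup\{\alpha=C_0\}$. If the optimal value were unchanged for some $C_1'>C_1$, the same shape would solve both problems. Its slope would then have modulus both $C_1$ and $C_1'$ a.e. in $D_0$. ■

The second assertion is consistent with the enlargement of the contact zone observed in [12, Section 5].

By [12, Theorem 3.1], the finite element optimal shapes $\alpha_h^*\in\mathcal U_{ad}$ have a subsequence converging uniformly to a solution $\alpha^*$ of $(\mathbf P)$. On the set $D_0$ of $\alpha^*$ this convergence improves.

COROLLARY 6.2 : *Along this subsequence, $(\alpha_h^*)'\to(\alpha^*)'$ strongly in $L^m(D_0)$ for $1\le m<\infty$. If $C_1\le c_*$ and $I\subset D_0$ is a compact interval, then $I$ meets a finite number $n$ of facets, and*
$$\|(\alpha_h^*-\alpha^*)'\|_{L^1(I)}\le2n\,\|\alpha_h^*-\alpha^*\|_\infty .$$

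*Proof:* On a facet the function $\alpha_h^*-\alpha^*$ is monotone, so its variation there is at most $2\|\alpha_h^*-\alpha^*\|_\infty$. The slopes are bounded, and by Theorem 4.1 finitely many facets cover $D_0$ up to an arbitrarily small measure. This proves the convergence. The estimate follows from Theorem 5.1. ■

*Example 6.1 :* Let $\bar\alpha=\gamma-C_2/(b-a)$ be the prescribed mean of $\alpha$, and suppose that $0<\bar\alpha<C_0$. We show that, for all sufficiently small loads, every local solution has $D_0\ne\emptyset$. If in addition
$$(6.1)\qquad \bar\alpha\,(b-a)>C_0^2/C_1,$$
then for such loads no local solution is of class $C^1$.

Fix a small $\eta>0$ and put $I=(a+\eta,b-\eta)$. Since $0\in K(\alpha)$, we have $\|u\|_{H^1}\le C\|P\|_{L^2}$ uniformly in $\alpha$. By Lemma 2.1 and the trace inequality, $|u_2\circ p|\le\eta$ on $I$ when $P$ is small. Hence
$$S=\{s\in I\mid\eta<\alpha(s)<C_0\}\subset D_0 .$$
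If $S$ were empty, we would have $\alpha\le\eta$ on $I$ or $\alpha\equiv C_0$ on $I$. For small $\eta$ both contradict the value of the mean.

Suppose now that $\alpha\in C^1$. By Theorem 4.1, $|\alpha'|=C_1$ on $\bar S$. Therefore $\alpha$ does not reach $C_0$ in $I$, and it has no local maximum above $\eta$ there. So $S$ consists of at most two intervals adjoining the ends of $I$, and on each of them $\alpha$ is affine with slope $\pm C_1$. It follows that
$$\bar\alpha\,(b-a)\le C_0^2/C_1+\eta\,(b-a+2C_0).$$
For small $\eta$ this contradicts (6.1).

For the values $b-a=4$, $\gamma=1$, $C_0=0.05$ and $C_1=0.025$ used in [12], and for small loads, the first conclusion holds when $3.8<C_2<4$ and the second when $3.8<C_2<3.9$.
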